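# The spherical section property for i.i.d. matrices of proportional size, without moment assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which entry distributions give random null spaces that satisfy Kashin's theorem. Let the entries of an $\lfloor\alpha n\rfloor\times n$ matrix be independent copies of a fixed nonconstant random variable $a$. The null space has bounded distortion with probability tending to one, for every $\alpha\in(0,1)$, if and only if
$$E\min(a^2,t^4)\le C\,E\min(a^2,t^2)$$
for some constant $C$ and all $t\ge1$. The criterion comes from quantitative bounds in which the distribution may depend on $n$. We define an explicit index $\kappa$ of the distribution. For fixed $\alpha$ below a universal constant, the distortion is with high probability at least a constant times $n^{c\kappa}$. For every fixed $\alpha$, it is with high probability at most $n^{C\kappa}$, provided that $\kappa<1/(3\log\log n)$.

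## 1 Introduction

Compressive sensing asks for a matrix $A\in\mathbf R^{m\times n}$ such that every $x$ can be estimated from $Ax$ with Euclidean error at most $Ck^{-1/2}$ times the $\ell_1$-distance from $x$ to the $k$-sparse vectors. Kashin and Temlyakov [7] showed that, up to constants, this is possible exactly when $\|v\|_1\ge c\sqrt k\,\|v\|_2$ on the null space of $A$. This inequality is the spherical section property. By the theorem of Kashin [6], sharpened by Garnaev and Gluskin [3], $k$ can be proportional to $n$ whenever $m$ is.

Vavasis [17] derived a version of the property from two hypotheses on the entries: a subgaussian tail bound, **P1**, and a small-ball bound, **P2**. The optimal order for subgaussian entries is due to Mendelson, Pajor and Tomczak-Jaegermann [10]. Later work weakened the tail hypothesis. About $\log n$ well-behaved moments suffice for all $m$ [2, 8]. For nearly square matrices, finite variance keeps null vectors away from sparse vectors [9, 11]. For the smallest singular value of a tall matrix, a small-ball bound alone is enough [16]. On the negative side, Guruswami, Manohar and Mosheiff [5] proved that sparse random biregular sign matrices have null spaces of large distortion.

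We find the exact replacement for **P1** and **P2** when $m$ is proportional to $n$. To our knowledge, no necessary and sufficient condition was known in this regime. The condition allows infinite variance, and it is not the condition for the central limit theorem: each can hold without the other. We also determine the order of the logarithm of the distortion for a wide range of distributions that fail it.

The main difficulty is to construct a null vector of small 1-norm for an arbitrary distribution. The method of [5] builds an approximate null vector on a tree and corrects it by means of sharp singular value estimates. With heavy tails the condition number can be arbitrarily large, so we argue differently. We add the rows one at a time and show that the null space keeps many vectors with one entry equal to 1 and bounded $p$-norm, for a suitable $p<2$. This uses an $\ell_p$ version of the familiar distance from one row to the span of the others [13], together with a stopping time. Our upper bound passes from one sparsity scale to the next, an idea taken from the analysis of expander-based subspaces in [4].

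## 2 Distortion and the index of a distribution

Throughout, $A$ is an $m\times n$ matrix, $1\le m<n$, whose entries are independent copies of a nonconstant real random variable $a$. We use the normalization of [17], without requiring full rank.

**Definition 1.** The *distortion* of the null space of $A$ is
$$\Delta(A)=\max\left\{\frac{m\|v\|_2^2}{\|v\|_1^2}: Av=0,\ v\ne0\right\}.$$

Clearly $\Delta(A)\le m$. In our main theorem, $\alpha_0\in(0,1)$ is the universal constant of Theorem 2 below.

**Theorem 1.** *Suppose the distribution of $a$ does not depend on $n$, and let $m=\lfloor\alpha n\rfloor$. The following are equivalent.*

*(a) For every $\alpha\in(0,1)$ there is a $C$ such that $\mathrm{Prob}(\Delta(A)\le C)\to1$ as $n\to\infty$.*

*(b) For some $\alpha\in(0,\alpha_0]$ there is a $C$ such that $\liminf_n\mathrm{Prob}(\Delta(A)\le C)>0$.*

*(c) There is a $C$ such that $E\min(a^2,t^4)\le C\,E\min(a^2,t^2)$ for all $t\ge1$.*

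Condition (c) holds if $a$ has finite variance. It also holds if $\mathrm{Prob}(|a|>t)$ has order $t^{-2}(\log t)^b$ for a fixed $b$.

For the quantitative statement, the distribution may depend on $n$. Let $\xi=a-a'$, where $a'$ is an independent copy of $a$. For $t>0$ put
$$L(t)=E\min(\xi^2,t^2),\qquad M(t)=n\,\mathrm{Prob}(|\xi|>t),\qquad N(t)=nL(t)/t^2.$$
The function $L$ is positive and nondecreasing, $N$ is nonincreasing, and $M\le N\le n$.

**Definition 2.** For $0<s\le t$ with $N(s)>1$, let
$$\kappa(s,t)=\frac{1+M(t)+\log\big(L(t)/L(s)\big)}{\log N(s)}.$$
The *index* of the distribution is $\kappa=\min\big(1,\inf_{s,t}\kappa(s,t)\big)$, where an empty infimum is $+\infty$.

Here $M(t)$ measures the cost of keeping only the rows with no entry above $t$. The ratio $L(s)/L(t)$ measures the energy that survives clipping at $s$, and $N(s)$ is the effective number of entries sharing that energy.

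**Theorem 2.** *There are universal constants $\alpha_0,c_0>0$, and for each $\alpha\in(0,1)$ a constant $C_\alpha$, such that each of the following holds with probability $1-o(1)$ as $n\to\infty$, uniformly over the distribution of $a$.*

*(a) If $m\le\alpha_0n$, then*
$$\Delta(A)\ge\frac{m}{32n}\,n^{c_0\kappa}.$$

*(b) If $m=\lfloor\alpha n\rfloor$, $0<s\le t$ and $N(s)\ge\log^3n$, then*
$$\Delta(A)\le n^{C_\alpha\kappa(s,t)}.$$

Since $\kappa(s,t)\ge1/\log N(s)$, part (b) gives $\Delta(A)\le n^{2C_\alpha\kappa}$ whenever $\kappa<1/(3\log\log n)$. For fixed $\alpha\le\alpha_0$, the two exponents then agree up to a constant factor.

**Corollary 3.** *Fix $\alpha\in(0,\alpha_0]$ and let $m=\lfloor\alpha n\rfloor$. The following hold with probability tending to one, with positive constants depending on $\alpha$ and on the fixed distribution in (a) and (b).*

*(a) If $a$ is symmetric $\beta$-stable, $0<\beta<2$, then $\Delta(A)\ge n^c$.*

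*(b) If $\mathrm{Prob}(|a|>t)=t^{-2}(\log t)^{\gamma-1}\exp((\log t)^\gamma)$ for large $t$, where $0<\gamma<1$, then*
$$c(\log n)^\gamma\le\log\Delta(A)\le C(\log n)^\gamma.$$

*(c) If $a$ takes each of the values $\pm1$ with probability $d/(2n)$ and is otherwise zero, where $2\log^3n\le d\le n$, then $cn^{c/\log d}\le\Delta(A)\le n^{C/\log d}$.*

The law in (b) is in the Gaussian domain of attraction, because its truncated second moment is slowly varying. Conversely, take the law with masses $2^j/t_j^2$ at $t_j=\exp(4^j)$, $j\ge1$, and the remaining mass at zero. It satisfies Theorem 1(c) but is outside that domain. The lower bound in (c) is the i.i.d. counterpart of the theorem in [5].

Some restriction on $N(s)$ is needed in Theorem 2(b). For sparse signs with $d=\sqrt{\log n}$ we have $\kappa\to0$, yet $A$ has a zero column with high probability. We do not know whether Theorem 2(a) extends to all $\alpha<1$.

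Sections 3–5 prove Theorem 2(a), and Sections 6–7 prove Theorem 2(b). Theorem 1 and the corollary are deduced in Section 8. Until that section, $c$ and $C$ denote positive universal constants that may change from line to line. We always take $n$ sufficiently large.

We will use the standard fact that any subset of a ball of radius $R$ in a $d$-dimensional normed space contains a $\delta$-net with at most $(1+2R/\delta)^d$ points. We also need the usual type inequality for $\ell_p$.

**Lemma 4.** *Let $1\le p\le2$. For independent symmetric scalars $y_i$ and fixed vectors $u_i$,*
$$E\Big\|\sum_i y_iu_i\Big\|_p^p\le\sum_iE|y_i|^p\,\|u_i\|_p^p.$$

*Proof.* Condition on the $|y_i|$ and work in one coordinate. A sum of numbers $z_i$ with independent random signs has $p$th absolute moment at most $(\sum z_i^2)^{p/2}\le\sum|z_i|^p$. □

## 3 Truncated moments of the distribution

In Sections 3–5 we set
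$$p=2-\epsilon\kappa,\qquad \frac1p+\frac1q=1,$$
where $\epsilon\in(0,1/4]$ is a universal constant to be fixed in Lemma 8. Thus $2<q<3$. For $r>0$ define
$$N_r(t)=nE\min(|\xi/t|^r,1),\qquad N_r(0)=n\,\mathrm{Prob}(\xi\ne0).$$
This function is continuous and nonincreasing on $[0,\infty)$ and tends to zero at infinity. Also $N_2=N$ and $M\le N_r\le n$.

The definition of the index enters the lower bound only through the next lemma.

**Lemma 5.** *For all $t\ge0$,*
$$N_p(t)\le C\,(1+N_q(t))\exp(2\epsilon N_q(t)).$$

*Proof.* By continuity we may assume $t>0$. Write $N,N_p,N_q$ for the values at $t$, and put $H=e^{1+M(t)}$. For $0<x\le1$ let $\lambda=L(xt)/L(t)\le1$. The definition of $\kappa$ gives
$$\lambda\le H\,N(xt)^{-\kappa}=H\,(\lambda N/x^2)^{-\kappa}.$$
(If $N(xt)\le1$, this is trivial.) Since $\kappa\le1$, it follows that
$$\lambda^2\le\lambda^{1+\kappa}\le H\,(x/\sqrt N)^{2\kappa}.$$

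Let $X=\min(|\xi|/t,1)$, and let $P_*$ be the probability measure with density $X^2/EX^2$. Then
$$P_*(X\le x)\le\lambda\le\sqrt H\,(x/\sqrt N)^\kappa.$$
The outer inequality holds at $x=1$ and therefore also for $x>1$. Hence $Y=\sqrt N/X$ satisfies $P_*(Y\ge y)\le\sqrt H\,y^{-\kappa}$ for all $y>0$. Integration gives $E_*Y^{\kappa/2}\le2\sqrt H$, and Jensen's inequality gives $E_*Y^{\epsilon\kappa}\le(4H)^\epsilon$. Consequently,
$$N_p=N\,E_*X^{-\epsilon\kappa}=N^{p/2}E_*Y^{\epsilon\kappa}\le N^{p/2}(4H)^\epsilon.$$
By Hölder's inequality, $N\le N_p^{1/p}N_q^{1/q}$. Substitution yields $N_p\le N_q^{p/q}(4H)^{2\epsilon}$. The lemma follows because $p/q\le1$ and $M(t)\le N_q$. □

## 4 Subspaces with many peaks

Let $\nu=\lfloor n/2\rfloor$ and let $V$ be a subspace of $\mathbf R^\nu$. Call $j$ a *$z$-peak* of $V$ if some $v\in V$ has $v_j=1$ and $\|v\|_p\le z$. We write $v^{(j)}$ for such a vector and note that $\|v^{(j)}\|_2\le z$.

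Call $V$ *rich* if it has at least $n/4$ indices that are $2$-peaks. Call it *adequate* if it has at least $n/5$ indices that are $20$-peaks. Both properties pass to larger subspaces.

**Lemma 6.** *A subspace $V'$ of codimension at most two in a rich subspace $V$ is adequate.*

*Proof.* Give $V/V'$ the quotient of the $p$-norm. For the $2$-peaks $j$ of $V$, the images of the $v^{(j)}$ lie in a ball of radius 2. Partition these indices into at most $33^2$ classes, so that the images in each class have diameter at most $1/4$.

Fix an index $l$ in a class. For every $j$ in that class there is a $w\in V$ with $\|w\|_p\le1/4$ and
$$v=v^{(j)}-v^{(l)}-w\in V'.$$
All but at most 16 of these $j$ have $|v^{(l)}_j|\le1/2$. For them $v_j\ge1/4$ and $\|v\|_p\le17/4$, so $j$ is a $20$-peak of $V'$. Finally, $n/4-16\cdot33^2\ge n/5$. □

For $b\in\mathbf R^\nu$ let
$$D_V(b)=\max\{b^Tv:v\in V,\ \|v\|_p\le1\}.$$
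This is a seminorm, and $D_V(b)\le\|b\|_q$.

**Lemma 7.** *Let $V$ be adequate and let the entries of $b$ be independent copies of $\xi$. For every $t>0$,*
$$\mathrm{Prob}\big(D_V(b)<t/40\big)\le C\exp\big(-c\min(N_q(t),\log^2n)\big).$$
*The constants do not depend on $\epsilon$.*

*Proof.* By scaling we may take $t=1$. Write $M=M(1)$ and $N_q=N_q(1)$, and let $J$ be the set of $20$-peaks. By symmetry we may write $b_j=\delta_j|b_j|$, where the $\delta_j$ are independent random signs, independent of the magnitudes.

*Case 1: $M\ge N_q/2$.* Let $J_1$ consist of those $l\in J$ for which $\sum_{j\in J}(v_l^{(j)})^2\le800$. Since $\|v^{(j)}\|_2^2\le400$, we have $|J_1|\ge|J|/2\ge n/10$. Join distinct $j,l\in J_1$ by an edge if $|v^{(j)}_l|$ or $|v^{(l)}_j|$ exceeds $n^{-1/4}$. Every degree is at most $1200\sqrt n$.

Put $h=\lfloor\min(M/40,\log^2n)\rfloor$. Run through $J_1$ in order, skipping every neighbor of an index already selected. Select an examined index $j$ if $|b_j|>1$, and stop after $h$ selections. At most $1200h\sqrt n\le n/20$ indices are skipped, and each examined index is selected with conditional probability $M/n$. By Chernoff's bound, we obtain a set $S$ of $h$ indices except with probability $e^{-cM}$.

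Fix all the magnitudes and the signs outside $S$. Suppose two different sign patterns on $S$ give vectors $b'$ and $b''$. Among the indices where they differ, let $j$ have the largest $|b_j|$. There are no edges within $S$, so
$$|(b'-b'')^Tv^{(j)}|\ge2|b_j|(1-hn^{-1/4})\ge1.$$
Thus $D_V(b'-b'')\ge1/20$. At most one of the $2^h$ patterns can therefore give $D_V(b)<1/40$. This proves the bound in Case 1.

*Case 2: $M<N_q/2$.* Let $S=\{j\in J:|b_j|\le1\}$ and $Q=\sum_{j\in S}|b_j|^q$. Then $Q$ is a sum of independent variables in $[0,1]$, and $EQ\ge N_q/10$. Hence $Q\ge N_q/20$ except with probability $e^{-cN_q}$.

Fix such magnitudes, and fix the signs outside $S$. Regard $D_V(b)$ as a function $f(\delta)$ of the remaining signs. It extends to a convex function on $[-1,1]^S$ that is 1-Lipschitz in the $q$-norm.

Consider the vector
$$v=\sum_{j\in S}\delta_j|b_j|^{q-1}v^{(j)}\in V.$$
We have $E\,b^Tv=Q$, and Lemma 4 gives $E\|v\|_p^p\le20^pQ$. Since $b^Tv\le f(\delta)\|v\|_p$, Hölder's inequality shows that
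$$Ef^q\ge Q/20^q.\tag{1}$$

Let $\pi$ be the probability that $f\le1$; we may assume $\pi>0$. Let $d(\delta)$ be the Euclidean distance from $\delta$ to the convex hull of the sign vectors with $f\le1$. Talagrand's inequality on the cube [14] gives $E\exp(d^2/16)\le1/\pi$, so $Ed^2\le16\log(1/\pi)$.

If $y$ is the nearest point of that hull, then $f(y)\le1$ and $\|\delta-y\|_q^q\le2d(\delta)^2$. Therefore
$$Ef^q\le4\big(1+32\log(1/\pi)\big).$$
Comparison with (1) yields $\pi\le Ce^{-cQ}$, as required. □

**Lemma 8.** *For a sufficiently small universal $\epsilon$, the hypotheses of Lemma 7 imply $E\,N_p(D_V(b))\le C$.*

*Proof.* Let $Z=N_q(40D_V(b))$ and $0<u\le\log^2n$. If $u\ge N_q(0)$, then $Z>u$ is impossible. Otherwise choose $t>0$ with $N_q(t)=u$. Then $Z>u$ implies $D_V(b)<t/40$. In either case Lemma 7 gives
$$\mathrm{Prob}(Z>u)\le Ce^{-cu}.$$
Fix $\epsilon=\min(1/4,c/4)$. By Lemma 5,
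$$N_p(D_V(b))\le40^2N_p(40D_V(b))\le C(1+Z)e^{2\epsilon Z}.$$
The last expression has bounded expectation on the event $Z\le\log^2n$. The complementary event contributes at most $Cn\exp(-c\log^2n)$, since $N_p\le n$. □

## 5 Null vectors with a small 1-norm

Let $B$ be an $m\times\nu$ matrix whose entries are independent copies of $\xi$, with rows $b_1^T,\dots,b_m^T$.

**Lemma 9.** *There is a universal $\alpha_0>0$ such that, if $m\le\alpha_0n$, the null space of $B$ is rich with probability at least $1/2$.*

*Proof.* For $0\le r\le m$, let $V_r$ be the null space of the first $r$ rows. Define
$$V_r^j=\{v\in V_r:v_j=0\},\qquad V_r^{ij}=\{v:v_j=0,\ b_l^Tv=0\text{ for all }l\le r,\ l\ne i\}.$$
Let $r_j$ be the largest $r\le m$ for which $V_r^j$ is adequate, and define $r_{ij}$ in the same way from $V_r^{ij}$. Both exist, since $r=0$ qualifies, and $r_{ij}\ge r_j$. Put
$$W_{ij}=V^{ij}_{r_{ij}},\qquad D_{ij}=D_{W_{ij}}(b_i).$$
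The subspace $W_{ij}$ is always adequate and does not depend on row $i$. Lemma 8 therefore gives
$$E\,N_p(D_{ij})\le C.\tag{2}$$

Fix $j$ and condition on all columns other than column $j$. This determines $r_j$ and all the $W_{ij}$ and $D_{ij}$. For $i\le r_j$ with $D_{ij}>0$, choose $u_i\in W_{ij}$ with $b_i^Tu_i=1$ and $\|u_i\|_p=1/D_{ij}$. If $D_{ij}=0$, take $u_i=0$. Each $u_i$ vanishes in coordinate $j$ and is orthogonal to $b_l$ for $l\le r_j$, $l\ne i$.

Let $y_i=B_{ij}$ if $|B_{ij}|\le D_{ij}$, and $y_i=0$ otherwise. Suppose that $y_i=B_{ij}$ for all $i\le r_j$ and that $\|\sum_{i\le r_j}y_iu_i\|_p\le1$. Then the vector
$$e_j-\sum_{i\le r_j}y_iu_i$$
shows that $j$ is a $2$-peak of $V_{r_j}$. By the union bound, Markov's inequality and Lemma 4, the supposition fails with conditional probability at most
$$\sum_{i\le r_j}\Big(\mathrm{Prob}(|B_{ij}|>D_{ij})+E|y_i|^p\|u_i\|_p^p\Big)\le\frac1n\sum_{i=1}^mN_p(D_{ij}).$$
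Call $j$ *bad* if it is not a $2$-peak of $V_{r_j}$. By (2), the expected number of bad indices is at most $Cm$.

Now suppose $V_m$ is not rich. Since $V_0$ is rich, there is a first $r\ge1$ for which $V_r$ is not. Each $V_r^j$ has codimension at most two in $V_{r-1}$, so it is adequate by Lemma 6. Thus $r_j\ge r$ and $V_{r_j}\subset V_r$ for every $j$.

It follows that every index that is not a $2$-peak of $V_r$ is bad. There are at least $\nu-n/4\ge n/5$ such indices. By Markov's inequality this has probability at most $5Cm/n$, which is at most $1/2$ for small $\alpha_0$. □

*Proof of Theorem 2(a).* Form $B$ by subtracting column $\nu+j$ of $A$ from column $j$, for $j=1,\dots,\nu$. A null vector $w$ of $B$ gives the null vector $(w,-w)$ of $A$, padded by a zero if $n$ is odd. Hence, for $w\ne0$,
$$\Delta(A)\ge\frac{m\|w\|_2^2}{2\|w\|_1^2}.\tag{3}$$

In a product of $m$ probability spaces, the Hamming distance to a set of probability at least $1/2$ exceeds $r$ with probability at most $2\exp(-r^2/(4m))$ [15]. Take $r=\lceil n^{3/5}\rceil$. By Lemma 9, with probability $1-o(1)$ the matrix $B$ differs in at most $r$ rows from a matrix with a rich null space $V$. Fix such a $B$.

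Choose a set $J$ of $h=16r\le n^{2/3}$ indices that are $2$-peaks of $V$. Let $T$ have the columns $v^{(j)}$, $j\in J$. Then $BT$ has rank at most $r$. If $\Pi$ is the orthogonal projection of $\mathbf R^h$ onto the null space of $BT$, we have $\|I-\Pi\|_F\le\sqrt r$.

The square matrix $T_0=T(J,:)$ has unit diagonal, and $\|T_0\|_F\le2\sqrt h$. Therefore
$$\mathrm{tr}(T_0\Pi)\ge h-2\sqrt{hr}=h/2.$$
Let $w=T\Pi g$, where $g$ is a vector of independent random signs. Then $Bw=0$, and
$$E\|w\|_2^2=\|T\Pi\|_F^2\ge\frac{(\mathrm{tr}\,T_0\Pi)^2}{h}\ge\frac h4.$$
Since $Ew_l^2\le\sum_jT_{lj}^2$, the triangle inequality in $L^{2/p}$ gives
$$\big(E\|w\|_p^2\big)^{p/2}\le\sum_l(Ew_l^2)^{p/2}\le\sum_{l,j}|T_{lj}|^p\le2^ph.$$
Some nonzero value of $w$ thus satisfies $\|w\|_p^2\le16h^{2/p-1}\|w\|_2^2$. We have $\|w\|_1\le n^{1-1/p}\|w\|_p$ and $2/p-1\ge\epsilon\kappa/2$, so
$$\frac{\|w\|_1^2}{\|w\|_2^2}\le16n\,(h/n)^{2/p-1}\le16n^{1-\epsilon\kappa/6}.$$
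Together with (3), this proves the assertion with $c_0=\epsilon/6$. □

## 6 Norm estimates after deleting rows

We turn to the upper bound. Fix $\alpha,s,t$ as in Theorem 2(b), and put
$$k=N(s),\qquad R=e^{1+M(t)}L(t)/L(s).$$
Then $\log^3n\le k\le n$, $R\ge e$ and $\kappa(s,t)=\log R/\log k$. If $R>k^{1/60}$, the trivial bound $\Delta(A)\le n$ suffices. We therefore assume $R\le k^{1/60}$. In particular, $M(t)\le\log k$.

Subtracting the rows of $A$ in disjoint pairs gives $\lfloor m/2\rfloor$ rows whose entries are independent copies of $\xi$. Such a row has all its entries in $[-t,t]$ with probability
$$(1-M(t)/n)^n\ge e^{-2M(t)}\ge R^{-2}.$$
By Chernoff's bound, with probability $1-o(1)$ there are at least
$$\mu=\lceil\alpha n/(4R^2)\rceil\ge\sqrt n$$
rows of this kind. Condition on which rows they are, and let $G$ consist of the first $\mu$ of them. Its entries are i.i.d. and symmetric, with variance at most $2L(t)$.

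Put $\rho=\sqrt{nL(t)}$. Call an entry of $G$ *heavy* if its magnitude exceeds $\rho/\log n$, and *light* otherwise. Write $G=G_h+G_l$ accordingly. Among the sets of $\lceil5\mu/6\rceil$ rows, let $I$ be the first that minimizes $\sigma_{\max}(G_h(I,:))$. Thus $I$ depends only on $G_h$. Let $F=G(I,:)$. Every null vector of $A$ is a null vector of $F$.

We use two published estimates.

* Rebrova and Vershynin [12]: if an $n\times n$ matrix has i.i.d. entries of mean zero and variance one, and $0<\theta\le1/6$, then with probability at least $1-7e^{-\theta n/12}$ one can replace a $\theta n\times\theta n$ submatrix by zero so that the norm is at most $C\theta^{-1/2}\log(1/\theta)\sqrt n$.
* Bandeira and van Handel [1]: if a matrix with at most $n$ rows and columns has independent symmetric entries, bounded by $\tau$ and of variance at most $\sigma^2/n$, then its norm exceeds $C\sigma+u$ with probability at most $2n\exp(-cu^2/\tau^2)$.

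**Lemma 10.** *With probability $1-o(1)$, every column of $F$ has at least $\mu/2$ light entries, and $\sigma_{\max}(F)\le C\rho n/\mu$.*

*Proof.* By Chebyshev's inequality, an entry is heavy with probability at most $2\log^2n/n$. The probability that some column of $G$ has more than $\mu/3$ heavy entries is therefore at most $n2^\mu(2\log^2n/n)^{\mu/3}=o(1)$. This gives the first assertion.

Extend $G_h$ to a square matrix with i.i.d. entries and apply the first estimate with $\theta=\mu/(6n)$. Deleting the rows of the exceptional submatrix shows that $\sigma_{\max}(G_h(I,:))\le C\rho n/\mu$ with probability $1-o(1)$. The second estimate, with $\tau=\rho/\log n$ and $u=\rho$, gives $\sigma_{\max}(G_l)\le C\rho$ with probability $1-o(1)$. □

Let $\omega=\sqrt{\mu L(s)/384}$.

**Lemma 11.** *Condition on a value of $G_h$ for which every column of $F$ has at least $\mu/2$ light entries. Let $x$ be a fixed vector, and suppose that $\|x(U)\|_2=1$ and $\|x(U)\|_\infty^2\le1/w$ for some index set $U$ and some $w>0$. Then*
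$$\mathrm{Prob}(\|Fx\|_2<\omega)\le\exp\big(-c\,(\mu/n)\min(n,wk)\big).$$

*Proof.* The light entries are now independent copies of a symmetric variable $\zeta$, namely $\xi$ conditioned on $|\xi|\le\min(t,\rho/\log n)$. This condition fails with probability at most $(M(t)+\log^2n)/n$. Hence
$$\ell:=E\min(\zeta^2,s^2)\ge L(s)\Big(1-\frac{M(t)+\log^2n}{k}\Big)\ge\frac{L(s)}2.$$

For each row $i$ of $F$ put
$$W_i=\sum_{j\in U:\ F_{ij}\text{ light}}\min(F_{ij}^2,s^2)\,x_j^2.$$
Then $\sum_iEW_i\ge\mu\ell/2$ and $EW_i^2\le\ell^2+s^2\ell/w$.

Given the magnitudes of the light entries, $(Fx)_i$ is a constant plus a random signed sum of variance at least $W_i$. The fourth moment of that sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, $(Fx)_i^2\ge W_i/2$ with conditional probability at least $1/24$.

Let $X_i=W_i$ when this inequality holds, and $X_i=0$ otherwise. The $X_i$ are independent and nonnegative, and $\sum_iEX_i\ge\mu\ell/48$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ in the exponential Markov inequality gives
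$$\mathrm{Prob}\Big(\sum_iX_i<\tfrac12\sum_iEX_i\Big)\le\exp\Big(-\frac{(\sum_iEX_i)^2}{8\sum_iEX_i^2}\Big)\le\exp\big(-c\mu\min(1,w\ell/s^2)\big).$$
Here $\ell/s^2\ge k/(2n)$. Outside this event, $\|Fx\|_2^2\ge\frac12\sum_iX_i\ge\mu\ell/192\ge\omega^2$. □

## 7 Proof of the upper bound

We have $L(s)\ge L(t)/R$ and $n/\mu\le4R^2/\alpha$. Thus we can choose $K=C'_\alpha R^4\ge5$, with $C'_\alpha$ depending only on $\alpha$, so that Lemma 10 gives
$$\sigma_{\max}(F)\le K\omega/4\tag{4}$$
and the probability in Lemma 11 is at most $\exp(-\min(n,wk)/K)$. For large $n$ we have $K\le k^{1/12}$.

Define
$$g=k^{1/4},\qquad J=\lceil\log n/\log g\rceil\ge4,\qquad T_j=\lfloor nK^{-2J}g^{j-J}\rfloor\quad(0\le j\le J).$$
Then $T_0=0$ and $2T_j\le T_{j+1}\le g(T_j+1)$.

For each positive $T\in\{T_1,\dots,T_J\}$, let $\mathcal X_T$ be the set of $T$-sparse vectors $x$ with $\|x\|_2\le2K^J$ for which some index set $U$ satisfies
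$$\|x(U)\|_2=1,\qquad\|x(U)\|_\infty^2\le16K^2g/T.$$
Choose a Euclidean $(1/K)$-net inside $\mathcal X_T$. The logarithm of its size can be taken to be at most
$$h(T)=T\big(\log(en/T)+(J+2)\log K\big).$$

Since $h$ is increasing on $(0,n]$ and $T\le nK^{-2J}$,
$$h(T)\le nK^{-2J}\big(1+(3J+2)\log K\big)\le\frac n{2K}.$$
Also $(J+2)\log K\le\log n$. With $w=T/(16K^2g)$, the bounds $k\ge\log^3n$ and $K\le k^{1/12}$ give
$$h(T)\le3T\log n\le\frac{T\sqrt k}{32}\le\frac{wk}{2K}.$$
By Lemma 11 and the union bound, all points $x$ of all the nets satisfy $\|Fx\|_2\ge\omega$, except with conditional probability at most $J\exp(-\sqrt k/32)=o(1)$. Together with (4), this shows that with probability $1-o(1)$,
$$\|Fx\|_2\ge3\omega/4\quad\text{for every such }T\text{ and every }x\in\mathcal X_T.\tag{5}$$

Assume (4) and (5), and let $v\ne0$ be a null vector of $A$. Order its entries by decreasing magnitude, and let $f_j$ be the Euclidean norm of what remains after the first $T_j$ entries are removed. We claim that $f_{j+1}\ge f_j/K$ for all $j<J$.

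Otherwise take the first $j$ for which this fails, and put $T=T_{j+1}>T_j$. Let $U$ index the entries of ranks $T_j+1,\dots,T$, and scale $v$ so that $\|v(U)\|_2=1$. From $f_j^2=1+f_{j+1}^2$ and the minimality of $j$ we obtain
$$f_j\le2,\qquad f_{j+1}\le2/K,\qquad\|v\|_2\le2K^j.$$
If $T_j\ge1$, then
$$\|v(U)\|_\infty^2\le\frac{f_{j-1}^2}{T_j-T_{j-1}}\le\frac{8K^2}{T_j}\le\frac{16K^2g}{T}.$$
If $T_j=0$, the same final bound holds because $T\le g$.

The vector $x$ formed by the first $T$ entries of $v$ therefore lies in $\mathcal X_T$. But $Fv=0$, so (4) gives $\|Fx\|_2\le\sigma_{\max}(F)f_{j+1}\le\omega/2$. This contradicts (5) and proves the claim.

Every entry beyond rank $T_J$ has magnitude at most $\|v\|_1/(T_J+1)$. Hence
$$\|v\|_2^2\le K^{2J}f_J^2\le\frac{K^{2J}\|v\|_1^2}{T_J+1}\le\frac{K^{4J}\|v\|_1^2}{n}.$$
Since $J\le5\log n/\log k$ and $\log R\ge1$, we conclude that
$$\log\Delta(A)\le4J\log K\le C_\alpha\,\kappa(s,t)\log n.$$
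This proves Theorem 2(b). □

## 8 Proof of the main theorem

In this section constants may depend on $\alpha$ and on a fixed distribution. We begin with two observations.

First, let $L_0(t)=E\min(a^2,t^2)$. Clearly $L\le4L_0$. Choose $b$ with $\mathrm{Prob}(|a'|\le b)\ge1/2$. On that event $\min(a^2,t^2)\le2\min(\xi^2,t^2)+2b^2$, so $L_0(t)\le4L(t)+2b^2$. Since $L(1)>0$, the functions $L$ and $L_0$ are comparable on $[1,\infty)$. Condition (c) of Theorem 1 is therefore equivalent to
$$L(t^2)\le CL(t)\quad\text{for all large }t.\tag{6}$$

Second, $L(u)\le L(t)+u^2M(t)/n$ for all $u,t>0$. Consequently,
$$N(u)\ge2M(t)\quad\Longrightarrow\quad L(u)\le2L(t).\tag{7}$$

*Proof of Theorem 1.* It is clear that (a) implies (b).

Assume (c), and take $t=n$ and $s=n^{1/4}$. By (6), $L(t)\le C^2L(s)\le C^2\sqrt n$. Hence $M(t)\le N(t)\le1$ for large $n$, while $N(s)\ge L(1)\sqrt n$. Thus $\kappa(s,t)=O(1/\log n)$, and Theorem 2(b) gives (a).

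Assume (b). Theorem 2(a) implies $\kappa=O(1/\log n)$. So there is a constant $C_1\ge1$ such that, for each large $n$, some $s\le t$ have $\kappa(s,t)\le C_1/\log n$. Put $\theta=1/C_1$. The numerator of $\kappa(s,t)$ is at least 1 and its denominator is at most $\log n$. Therefore
$$N(s)\ge n^\theta,\qquad M(t)\le C_1,\qquad L(t)\le e^{C_1}L(s).\tag{8}$$

Given a large $u$, apply (8) with $n=\lceil2C_1u^2/L(u)\rceil$. This $n$ tends to infinity with $u$, by dominated convergence, and $2C_1\le N(u)\le2C_1+1$. By (7) and (8), $L(u)\le C_2L(s)$ with $C_2=2e^{C_1}$. Moreover $N(s)>N(u)$, so $s<u$ and
$$(s/u)^2\le N(u)/N(s)\le(2C_1+1)n^{-\theta}.$$
For all large $u$ we obtain
$$L(u)\le C_2\,L(un^{-\theta/3}).\tag{9}$$

In particular $L(u)\le C_2L(u/C_2^2)$ for large $u$, and iteration gives $L(u)=O(\sqrt u)$. It follows that $n\ge u$ for large $u$. Now (9) yields $L(u)\le C_2L(u^{1-\theta/3})$. A fixed number of iterations proves (6), and hence (c). □

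*Proof of Corollary 3.* We first give a lower bound on the index of a fixed distribution. Suppose that $\eta\in(0,1]$, possibly depending on $n$, satisfies
$$L(u)/L(s)\ge c\,(u/s)^{2\eta}\quad\text{whenever }1\le s\le u\text{ and }N(u)\ge1.\tag{10}$$
Since $N(s)/N(u)\le(u/s)^2$, we get $L(u)/L(s)\ge c(N(s)/N(u))^\eta$. With a smaller constant this holds for $s<1$ as well, because $N$ varies by at most the factor $1/L(1)$ on $(0,1]$.

Given $s\le t$ with $N(s)>1$, let $u\ge s$ be the least number with $N(u)\le2M(t)+1$. Either $u=s$ or equality holds. In both cases $N(u)\ge1$ and, using (7) in the second case, $L(u)\le2L(t)$. The numerator of $\kappa(s,t)$ is therefore at least
$$1+M(t)+\eta\log N(s)-\log(2M(t)+1)-C\ge\eta\log N(s)-C.$$
It is also at least 1. Hence (10) implies $\kappa\ge\eta/(1+C)$.

In (a), $L(t)$ has order $t^{2-\beta}$ for $t\ge1$. Thus (10) holds with $\eta=1-\beta/2$, and Theorem 2(a) applies.

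In (b), $L(t)$ has order $\exp((\log t)^\gamma)$ for $t\ge1$, and $N(u)\ge1$ forces $u\le n$. By concavity of $x\mapsto x^\gamma$, (10) holds with $\eta=(\gamma/2)(\log n)^{\gamma-1}$. In the other direction, $\kappa(n^{1/4},n)\le C(\log n)^{\gamma-1}$. Both bounds follow from Theorem 2.

In (c), $N(s)\le2d$ for all $s$, so $\kappa\ge1/\log(2d)$. Also $M(2)=0$, $L(2)\le4L(1)$ and $N(1)\ge d/2\ge\log^3n$. Thus $\kappa(1,2)\le C/\log d$, and Theorem 2 applies once more. □
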